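# Short Proofs for Stepwise Variational Inference with Gaussian D-Vines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Griesbauer et al. (2026) fit a D-vine to a posterior one tree at a time. For a Gaussian posterior, they state that the forward Kullback–Leibler (KL) divergence recovers all parameters, whereas the backward KL divergence misses the standard deviations and the correlation matrix unless the coordinates are independent. We give short, self-contained proofs of both theorems in every dimension. The forward theorem follows from a telescoping product and Gibbs' inequality. The backward theorem follows from one derivative, taken in the last nontrivial tree.

## 1 Introduction

Variational inference (VI) replaces a posterior by the closest member of a tractable family. In the stepwise method of Griesbauer et al. (2026), this family grows during the optimization. The marginals are fitted first, then the trees of a D-vine are added in order, and no fitted parameter is revised. The question is whether these irrevocable choices lead to the posterior. For Gaussian posteriors, their Theorems 3.1 and 3.2 say that the answer depends on the direction of the KL divergence.

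We prove the forward theorem without solving the individual optimization problems. When the pair copulas are grouped by variable rather than by tree, their product telescopes. The truncated posterior is then seen to beat *every* Gaussian D-vine with the same truncation level, whatever its marginals and lower trees. It only remains to observe that this optimum is available at each step.

**Related Work.** The forward proof of Griesbauer et al. (2026) computes entries of the inverse correlation matrix by Cramer's rule and Laplace expansion. It treats three trees over several pages and then states the formulas for a general tree. Their backward proof derives the stationarity equations of the first tree and asserts that the solutions generally differ from the true correlations.

The closest earlier result is due to Spanhel and Kurz (2015). They show that tree-by-tree minimization of the forward KL divergence yields the partial vine copula, which is the true copula under the simplifying assumption. The forward theorem can be deduced from this by treating the marginals separately and checking that assumption for Gaussians. Their more general analysis splits the divergence by trees and tracks recursively defined probability integral transforms. Our proof needs neither these transforms nor their distributions, and the marginals require no separate argument.

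Our ingredients are known. Conditional densities of a D-vine are written as products of pair copulas by Aas et al. (2009) and Smith et al. (2010). Killiches et al. (2018) split the KL divergence between vines into univariate conditional divergences. The optimality of the true conditionals goes back to Chow and Liu (1968) for trees. See Schäfer et al. (2021) for the Gaussian approximation of Vecchia (1988), and Kovács and Szántai (2011) for a related treatment of truncated vines. The mean-field step of the backward proof, including its use of the law of total variance, follows Margossian et al. (2025).

**Contributions.**

- We prove the forward theorem, with uniqueness at every step, by one inequality that covers the marginals and all trees.
- We prove the backward theorem for every non-diagonal covariance matrix, showing that the standard deviations and the correlation matrix *both* fail to be recovered.
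- We show by an example that the first tree alone cannot establish the backward theorem.

## 2 Background

### 2.1 KL Divergence

For densities $f$ and $g$, let $KL(f\|g)=E_f\log(f/g)$. Gibbs' inequality states that $KL(f\|g)\ge0$, with equality exactly when $f=g$ almost everywhere.

Throughout, the posterior is $p=\mathcal N(\mu,\Sigma)$ and its approximation is $q=\mathcal N(\nu,\Psi)$, both nondegenerate on $\mathbb R^d$. The forward divergence is $KL(p\|q)$. The backward divergence is given by

$$
2\,KL(q\|p)=\operatorname{tr}(\Sigma^{-1}\Psi)-\log\det\Psi+(\nu-\mu)^T\Sigma^{-1}(\nu-\mu)+\log\det\Sigma-d. \tag{1}
$$

### 2.2 Gaussian D-Vines

We derive the standard facts that we use (Bedford and Cooke, 2002; Joe, 2006; Aas et al., 2009). Write $z_{a:b}=(z_a,\dots,z_b)$, omitting indices below $1$; this vector may be empty. The *lag* of a matrix entry $(k,l)$ is $|k-l|$.

**Parameters.** For $i<j$ and $S=\{i+1,\dots,j-1\}$, the edge $(i,j)$ belongs to tree $j-i$. Its parameter $\eta_{ij}$ is the correlation of $Z_i$ and $Z_j$ given $Z_S$ under $q$. Let $\theta_0$ collect the means and standard deviations, and let $\theta_t\in(-1,1)^{d-t}$ collect the parameters of tree $t$. Gaussian conditioning gives

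$$
\Psi_{ij}=\Psi_{iS}\Psi_{SS}^{-1}\Psi_{Sj}+\eta_{ij}\sqrt{v_iv_j},
\qquad v_k=\Psi_{kk}-\Psi_{kS}\Psi_{SS}^{-1}\Psi_{Sk}>0, \tag{2}
$$

where the matrix products are $0$ if $S$ is empty. Every entry of $\Psi$ on the right has lag less than $j-i$. Thus (2) builds $\Psi$ smoothly, lag by lag, and the entries of lag at most $t$ depend only on $\theta_0,\dots,\theta_t$. By the Schur complement criterion, each new block $\Psi_{i:j,\,i:j}$ is positive definite exactly when $|\eta_{ij}|<1$. Hence the parameters $(\theta_0,\dots,\theta_{d-1})$ correspond one-to-one to nondegenerate Gaussian distributions.

**Truncation.** A copula density is a joint density divided by its marginals. The pair copula on the edge $(i,j)$ therefore contributes the factor

$$
c_{ij}(z)=\frac{q(z_i,z_j\mid z_S)}{q(z_i\mid z_S)\,q(z_j\mid z_S)}
=\frac{q(z_j\mid z_{i:j-1})}{q(z_j\mid z_{i+1:j-1})}.
$$

The vine truncated at level $t$ retains the marginals and the first $t$ trees. For each fixed $j$ these factors telescope, so

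$$
q^{[t]}(z):=\prod_{j=1}^d\Bigg(q(z_j)\prod_{i=\max(1,j-t)}^{j-1}c_{ij}(z)\Bigg)
=\prod_{j=1}^d q(z_j\mid z_{j-t:j-1}). \tag{3}
$$

In particular, $q^{[0]}$ is the mean-field model and $q^{[d-1]}=q$. The factor $c_{ij}$ depends only on $\theta_0,\dots,\theta_{j-i}$, and it equals $1$ when $\eta_{ij}=0$. Consequently, $q^{[t]}$ is the Gaussian density with parameters $(\theta_0,\dots,\theta_t,0,\dots,0)$.

## 3 Stepwise Inference for a Gaussian Posterior

The procedure consists of steps $t=0,\dots,d-1$. Step $t$ minimizes the chosen divergence between $p$ and $q^{[t]}$ over $\theta_t$, with $\theta_0,\dots,\theta_{t-1}$ held at their fitted values. As in the proofs of Griesbauer et al. (2026), optimization is exact and all trees are fitted. Remarks A.1 and A.2 cover early stopping.

Let $\theta_0^*,\dots,\theta_{d-1}^*$ be the parameters of $p$. Write $\Sigma=D_\Sigma R_\Sigma D_\Sigma$ and $\Psi=D_\Psi R_\Psi D_\Psi$, where $D$ denotes a diagonal matrix of standard deviations and $R$ a correlation matrix. The theorems keep their original numbers. The first says that the forward divergence makes the correct choice at every step.

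**Theorem 3.1.** *With the forward KL divergence, step $t$ has the unique minimizer $\theta_t^*$, for every $t$. The procedure therefore returns $\nu=\mu$, $D_\Psi=D_\Sigma$ and $R_\Psi=R_\Sigma$.*

For the backward divergence, any dependence in the posterior prevents recovery.

**Theorem 3.2.** *With the backward KL divergence, the procedure returns $\nu=\mu$. If $R_\Sigma=I$, it returns $q=p$. If $R_\Sigma\ne I$, then both $D_\Psi\ne D_\Sigma$ and $R_\Psi\ne R_\Sigma$, whichever minimizers are selected.*

Appendix A contains both proofs.

## 4 An Example

Let $d=3$, with unit variances, $\Sigma_{12}=\Sigma_{23}=0$ and $\Sigma_{13}=1/2$. Then $\Sigma^{-1}$ has diagonal $(4/3,1,4/3)$, and its only nonzero entry above the diagonal is $(\Sigma^{-1})_{13}=-2/3$.

Use the backward divergence, with $\nu=\mu$ and the variances of $q$ fixed at $(w,1,w)$, where $0<w\le1$. Put $\kappa=2w/3$, $a=\eta_{12}$ and $b=\eta_{23}$. By (1), step 1 minimizes

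$$
-\kappa ab-\tfrac12\log(1-a^2)-\tfrac12\log(1-b^2)\;\ge\;\tfrac{1-\kappa}{2}(a^2+b^2).
$$

Its unique minimizer is $a=b=0$, the true first tree. Step 2 then minimizes $-\kappa c-\frac12\log(1-c^2)$ over $c=\eta_{13}=(R_\Psi)_{13}$, which gives $c/(1-c^2)=\kappa$.

**Estimated variances.** Step 0 gives $w=3/4$, so $c=\sqrt2-1\ne1/2$. The correlation error appears only in the second tree. An argument confined to the first tree therefore cannot prove Theorem 3.2.

**Known variances.** For $w=1$ we get $c=1/2$, and recovery is exact. Proposition E.2 of Griesbauer et al. (2026), an auxiliary result, allows recovery with known variances only when the true vine has a single tree. When all trees are fitted, this example is an exception to it.

## 5 Conclusion

The forward procedure succeeds because the optimal models at successive truncation levels share their lower-level parameters, so freezing those parameters costs nothing. The backward procedure shrinks variances at the outset. After that, the true correlation matrix cannot be stationary in the last nontrivial tree.

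**Future Work.** Section 4 raises the question of exactly which posteriors the backward procedure recovers when the variances are known. It would also be useful to quantify the stepwise error for the Rényi divergences that Griesbauer et al. (2026) use in practice.

## A Proofs for the Forward and Backward Divergences

### A.1 Forward Divergence

*Proof of Theorem 3.1.* Apply (3) to $p$ and to an arbitrary Gaussian $q$. For every $t\in\{0,\dots,d-1\}$,

$$
\begin{aligned}
KL(p\|q^{[t]})-KL(p\|p^{[t]})
&=\sum_{j=1}^d E_p\log\frac{p(Z_j\mid Z_{j-t:j-1})}{q(Z_j\mid Z_{j-t:j-1})}\\
&=\sum_{j=1}^d E_p\,KL\big(p(\cdot\mid Z_{j-t:j-1})\,\big\|\,q(\cdot\mid Z_{j-t:j-1})\big)\;\ge\;0.
\end{aligned}
\tag{4}
$$

All expectations are finite, since the log-densities are quadratic polynomials. By Gibbs' inequality, equality forces the conditional densities to agree almost everywhere, and then $q^{[t]}=p^{[t]}$ by (3). Thus $(\theta_0^*,\dots,\theta_t^*)$ is the unique joint minimizer of $KL(p\|q^{[t]})$.

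Suppose that all steps before **step $t$** returned the true parameters, which is vacuous for $t=0$. Then this joint minimizer is available at step $t$, so the step returns $\theta_t^*$. By induction, the final output is $p^{[d-1]}=p$. ∎

*Remark A.1.* If only $\tau$ trees are retained, the output is $p^{[\tau]}$. By (4), optimizing the marginals and these $\tau$ trees jointly would give the same result.

### A.2 Backward Divergence

*Proof of Theorem 3.2.* Put $P=\Sigma^{-1}$. In **step 0**, the matrix $\Psi$ is diagonal, so (1) equals

$$
\sum_k\big(P_{kk}\Psi_{kk}-\log\Psi_{kk}\big)+(\nu-\mu)^TP(\nu-\mu)
$$

up to a constant. The unique minimizer is $\nu=\mu$ and $\Psi_{kk}=1/P_{kk}$, and later steps keep these values. If $R_\Sigma=I$, this already gives $p$. Each later step then returns $\theta_t=0$, the only choice with zero divergence.

Now let $R_\Sigma\ne I$. Choose $i<j$ with $P_{ij}\ne0$ and with $t=j-i$ as large as possible. Put $s_k=\sqrt{\Psi_{kk}/\Sigma_{kk}}$. Under $p$, the variable $Z_k$ given all other coordinates has variance $1/P_{kk}=\Psi_{kk}$ and mean

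$$
\mu_k-P_{kk}^{-1}\sum_{l\ne k}P_{kl}(Z_l-\mu_l).
$$

This mean is nonconstant for $k=i$ and $k=j$. The law of total variance gives $s_i,s_j<1$, so $D_\Psi\ne D_\Sigma$.

Suppose that the final output $q$ satisfies $R_\Psi=R_\Sigma$. Then $\Psi_{kl}=s_ks_l\Sigma_{kl}$, and hence

$$
(\Psi^{-1})_{kl}=\frac{P_{kl}}{s_ks_l}. \tag{5}
$$

These entries vanish at lags greater than $t$. Whenever $l-k>t$, the quadratic $\log q$ therefore has no term coupling $z_{1:k}$ with $z_{l:d}$. The two blocks are conditionally independent given $Z_{k+1:l-1}$, so $\eta_{kl}=0$. Thus $q=q^{[t]}$ was already the output of **step $t$**.

Since $\theta_t$ ranges over an open set, the derivative of (1) with respect to $\eta_{ij}$ vanishes at $q$. Writing $\dot\Psi=\partial\Psi/\partial\eta_{ij}$ and using (5), we obtain

$$
0=\operatorname{tr}\big((P-\Psi^{-1})\dot\Psi\big)=\sum_{k,l}P_{kl}\Big(1-\frac1{s_ks_l}\Big)\dot\Psi_{kl}.
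$$

At lags greater than $t$, we have $P_{kl}=0$. At lags at most $t$, equation (2) gives $\dot\Psi_{kl}=0$, except for $\dot\Psi_{ij}=\dot\Psi_{ji}=\sqrt{v_iv_j}$. The sum therefore equals

$$
2P_{ij}\Big(1-\frac1{s_is_j}\Big)\sqrt{v_iv_j}\;\ne\;0.
$$

This contradiction proves that $R_\Psi\ne R_\Sigma$. ∎

*Remark A.2.* Theorem 3.2 also holds if only $\tau$ trees are retained. In that case (3) shows that $\Psi^{-1}$ vanishes at lags greater than $\tau$. Equation (5) then forces $\tau\ge t$, so step $t$ was carried out and the same contradiction follows.

*Remark A.3.* Every backward step attains its minimum. For any $i<j$,

$$
\det\Psi=\prod_k\operatorname{Var}_q(Z_k\mid Z_{1:k-1})\le(1-\eta_{ij}^2)\prod_k\Psi_{kk},
$$

because conditioning does not increase a Gaussian variance and $\operatorname{Var}_q(Z_j\mid Z_{i:j-1})=(1-\eta_{ij}^2)v_j$. The trace in (1) is positive. With the marginals fixed, the objective therefore tends to infinity at the boundary of $(-1,1)^{d-t}$.
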